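# The Optimal Accuracy of Noise-Aware Derivative-Free Optimization under Shot Noise and Hardware Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical optimizer in a variational quantum algorithm sees its objective through two kinds of error. Shot noise is centered, while hardware noise can be biased, drifting, and intermittent. We determine how small a gradient a black-box method can guarantee from $N$ such evaluations. Consider nonconvex objectives on $\mathbb R^d$ with initial optimality gap $D$, a Lipschitz gradient, and an $L_p$-Lipschitz $p$th derivative. Let the shot noise and hardware noise have root-mean-square levels $\sigma$ and $\epsilon_f$ over the run. Up to factors depending only on $p$, the optimal gradient norm is
$$
L_p^{1/(p+1)}\Big[\big(d^2\sigma^2D/N\big)^{1/3}+\sqrt d\,\epsilon_f\Big]^{p/(p+1)} .
$$
The upper bound holds in every dimension once $N/d^2$ is sufficiently large. It is attained by a model-based method that reuses noisy evaluations and samples far outside its trust region. The lower bound holds for all randomized methods, provided that $d\gtrsim\log N\log\log N$, the bracket is at most $D$, and, for $p\ge2$, the gradient Lipschitz constant is not too small. In this regime, an accuracy $\epsilon$ above the hardware noise floor costs $\Theta(d^2\epsilon^{-3-3/p})$ evaluations. The best earlier bound known to us for general $p$ is $\mathcal O(d^2\epsilon^{-4-2/p})$.

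## 1 Introduction

A variational quantum algorithm (VQA) tunes the parameters of a quantum circuit with a classical optimizer [2]. The objective is nonconvex and has bounded derivatives of every order, but it is observed only through measurements, or *shots*. Averaging shots reduces their statistical error. It does not remove errors of the device, which may depend on the parameters and change during a run. A user with a fixed budget therefore needs to know what accuracy the budget can buy, and at what point further shots stop helping.

Larson, Menickelly, and Shi [1] address this setting with a *noise-aware* model-based trust-region method for derivative-free optimization (DFO). They reuse past evaluations, and they decouple the sampling radius from the trust-region radius. Their stated aim is the best accuracy that the noise permits. Their analysis merges both kinds of error into one level $\epsilon_f$ and bounds the number of iterations needed to reach a gradient of order $\sqrt{\epsilon_f}$. They leave open how to treat the two kinds of error separately and how to handle nonconstant noise.

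### 1.1 Existing Methods

The analysis in [1] builds on the noisy trust-region framework of Cao, Berahas, and Scheinberg [3]. Stochastic trust-region methods [4, 5] instead average about $\Delta^{-4}$ samples when the radius is $\Delta$. With independent noise, they use about $\epsilon^{-6}$ samples in total to reach gradient norm $\epsilon$ [6]. Convergence under biased VQA evaluations is studied in [7].

Polyak and Tsybakov [8] showed how to exploit higher-order smoothness. The closest upper bound to ours is due to Akhavan, Chzhen, Pontil, and Tsybakov [9]. They draw a new gradient estimate in each iteration and need $\mathcal O(d^2\epsilon^{-4-2/p})$ evaluations on nonconvex problems. For strongly convex problems, the optimal rates are known [10, 11], and Loginov et al. [11] also determine the admissible adversarial error up to logarithms. Jin et al. [12] study the admissible bounded error for second-order stationarity.

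Lower bounds for nonconvex problems usually hide a chain of orthogonal directions [13, 14]. Recent zeroth-order versions [15, 16] obtain a factor $d$ for exact values or for samples that can be queried repeatedly. Orthogonal chains need a dimension at least as large as the number of iterations, which is far from the regime in which DFO is used.

### 1.2 Our Contribution

Theorem 1 gives upper and lower bounds that match in $N,d,\sigma,\epsilon_f,D$, and $L_p$, for every integer $p\ge1$, under the conditions summarized in the abstract. There are no logarithmic gaps.

**An optimal method.** We maintain a linear model and correct it after every short step, using a fixed number of new evaluations. Recursive gradient updates come from SARAH and SPIDER [17, 18]. Arjevani et al. [19] drive such updates with stochastic Hessian-vector products, and recycled gradients have also been proposed for VQAs [20]. We have neither common random numbers nor Hessian-vector products. We obtain the correction by interpolation in the plane spanned by the step and one random direction. This improves the exponent of [9] for every $p\ge2$ and retains the factor $d^2$.

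**A matching lower bound in nearly logarithmic dimension.** We construct objectives that force a method to solve $2^K$ independent estimation problems, one after another, in the *same* coordinates. A few extra coordinates enforce the order. The construction combines the sequential revelation of [13] with a recursive doubling reminiscent of the Klee–Minty cube [21]. The bound for one estimation problem follows the hypercube argument of Shamir [10]. The hardware noise floor uses the familiar device of hiding a random direction below the noise [11, 12, 22].

We also show that storing a noisy value for use in the acceptance test, as [1, Algorithm 3] does, makes that method stall under Laplace noise.

### 1.3 Paper Organization

Section 2 gives the setting and the main theorem. Section 3 develops the algorithm. Section 4 proves the upper and lower bounds, and Section 5 discusses what remains open.

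## 2 Setting

We seek an approximate stationary point of $f:\mathbb R^d\to\mathbb R$, starting from $\theta_0=0$. A *method* makes at most $N$ evaluations, chosen adaptively and possibly at random, and returns a point $\hat\theta$. Norms are Euclidean norms or the induced operator norms.

### 2.1 A Noise Model

The *history* of a run consists of all requests, errors, and random draws so far. Each random draw of the method is independent of the history preceding it.

**Definition 1.** The $t$th evaluation, requested at $\theta^{(t)}$, returns
$$
\tilde f(\theta^{(t)})=f(\theta^{(t)})+\xi_t+b_t .
$$
The noise in a run is *admissible* at levels $(\sigma,\epsilon_f)$ if both of the following hold.

- **Shot noise.** Each $\xi_t$ has mean zero given the history through the $t$th request, and $\sum_t\mathbb E\xi_t^2\le N\sigma^2$.
- **Hardware noise.** $\sum_t\mathbb E b_t^2\le N\epsilon_f^2$.

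The error $b_t$ may depend on the time, the requested point, and the entire history. Only averages over the run are bounded, so the model allows drift, occasional large errors, and levels that vary with $\theta$. It includes the bounded (Type 1) noise of [1]. It also includes their subexponential (Type 2) noise, with $b_t$ equal to the conditional mean of the error.

### 2.2 Assumptions and Main Result

Fix an integer $p\ge1$. Let $\mathcal F$ be the class of objectives satisfying the following assumptions.

**Assumption 1.** The gradient $\nabla f$ is $L_1$-Lipschitz continuous.

**Assumption 2.** We have $f(0)-\inf f\le D$.

**Assumption 3.** The $p$th derivative of $f$ exists and is $L_p$-Lipschitz continuous.

For $p=1$, Assumption 3 repeats Assumption 1, and $\mathcal F$ is the class studied in [1]. Throughout, $c$ and $C$ denote positive constants that depend only on $p$. For $\sigma>0$ and $\epsilon_f\ge0$, define
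$$
a=\Big(\frac{d^2\sigma^2D}{N}\Big)^{1/3},\qquad A=a+\sqrt d\,\epsilon_f,\qquad \epsilon_*=L_p^{1/(p+1)}A^{p/(p+1)} .
$$

**Theorem 1.**

*(i) Suppose that*
$$
a\le\min\{c\sigma,D\},\qquad L_1(a/L_p)^{2/(p+1)}\le\sigma. \tag{1}
$$
*Then Algorithm 1, with the parameters in (6), makes at most $N$ evaluations and satisfies $\mathbb E\|\nabla f(\hat\theta)\|\le C\epsilon_*$ for every $f\in\mathcal F$ and all admissible noise.*

*(ii) Suppose that $N\ge16$ and*
$$
d\ge C\log N\log\log N,\qquad A\le D,\qquad L_1\ge L_p^{2/(p+1)}D^{(p-1)/(p+1)}. \tag{2}
$$
*Then for every method there are $f\in\mathcal F$ and admissible noise such that, with probability at least $1/2$, we have $\|\nabla f\|\ge c\epsilon_*$ at $\hat\theta$ and at every evaluated point.*

Condition (1) says that $N/d^2$ exceeds a threshold independent of $d$ and $\epsilon_f$. The first condition in (2) allows budgets up to $\exp(cd/\log d)$, and the last is automatic when $p=1$.

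Where both parts apply, the theorem identifies a noise floor of order
$$
L_p^{1/(p+1)}\big(\sqrt d\,\epsilon_f\big)^{p/(p+1)}.
$$
For $\epsilon$ above a constant multiple of this floor, the optimal number of evaluations is
$$
\Theta\big(d^2\sigma^2D\,L_p^{3/p}\,\epsilon^{-3-3/p}\big).
$$

### 2.3 Why Reuse Requires Care

Algorithm 3 of [1] compares each trial value with the stored value at the incumbent. An unusually low error at the incumbent then causes many rejections, each of which shrinks the trust region. The next result explains why our method has no acceptance test. It is not needed for Theorem 1.

**Proposition 1.** *Run [1, Algorithm 3] on a $G$-Lipschitz objective, with a constant noise estimate, i.i.d. Laplace errors, and no reevaluation of the incumbent. Then $\sup_k\|\theta_k-\theta_0\|$ is stochastically dominated by a finite random variable whose law depends only on $G$, the error law, and the algorithmic parameters.*

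**Proof.** We use the parameters $r,\tilde\epsilon_f,\gamma,\Delta_0,\Delta_{\max}$ of that algorithm. Let $\mathsf F$ be the distribution function of the error, and put $c_0=G\Delta_{\max}+r\tilde\epsilon_f$.

A trial point is accepted exactly when its error is below a threshold determined before its evaluation. If the stored error is $x$, this threshold is at most $x+c_0$. Given the past and an acceptance, the new stored error has law $\mathsf F$ conditioned on a lower half-line. It is therefore stochastically smaller than $\mathsf F$.

It follows that the numbers of iterations between successive acceptances dominate i.i.d. variables $W_1,W_2,\dots$ with
$$
\mathbb P[W_1>t]=\int\big(1-\mathsf F(x+c_0)\big)^t\,d\mathsf F(x),\qquad t=0,1,\dots
$$
For the Laplace law, $\mathbb EW_1=\int d\mathsf F(x)/\mathsf F(x+c_0)=\infty$.

A rejection multiplies the radius by $\gamma$, and an acceptance multiplies it by at most $1/\gamma$. The distance traveled is thus dominated by $\Delta_0\sum_{j\ge0}\gamma^{W_1+\dots+W_j-2j}$. This sum is almost surely finite by the strong law of large numbers. ∎

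For any $G>0$, the function $G\sqrt{G^2+\|\theta-\theta^*\|^2}$ has a $1$-Lipschitz gradient. If $\theta^*$ is far enough away, then with probability arbitrarily close to one, every iterate has gradient norm at least $G/2$. Laplace noise is subexponential, so the guarantee in [1, Theorem 6] cannot hold when the incumbent's value is stored. The analysis of [3] uses fresh values and is unaffected.

## 3 A Noise-Aware Derivative-Free Algorithm That Reuses Evaluations

The method has a sampling radius $\bar\Delta$ and a much smaller trust-region radius $\Delta=\bar\Delta/n$, where $n$ is an integer. It works in *cycles* of $n$ iterations. An evaluation continues to contribute to the model until its cycle ends.

### 3.1 Geometry of Interpolation Sets

Let $\ell_0,\dots,\ell_p$ be the Lagrange polynomials for the nodes $0,1/p,\dots,1$. Define
$$
\alpha_j=\ell_j'(0),\qquad \beta_j=\ell_j(1/n)-\ell_j(0),\qquad \Lambda=\max_{s\in[0,1]}\sum_{j=0}^p|\ell_j'(s)| .
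$$
Every polynomial $P$ of degree at most $p$ satisfies
$$
\sum_j\alpha_jP(j/p)=P'(0),\qquad \sum_j\beta_jP(j/p)=P(1/n)-P(0). \tag{3}
$$
In particular, $\sum_j\alpha_j=\sum_j\beta_j=0$ and $\Lambda\ge1$. We also have $\sum_j|\alpha_j|\le\Lambda$ and $\sum_j|\beta_j|\le\Lambda/n$.

For a unit vector $\zeta$, a *probe* makes $p+1$ new evaluations along a line and returns
$$
\pi(\theta,\zeta)=\frac d{\bar\Delta}\sum_{j=0}^p\alpha_j\,\tilde f\Big(\theta+\frac jp\bar\Delta\zeta\Big)\,\zeta .
$$
Let $\Phi(\theta)$ be the mean of this vector when there is no noise and $\zeta$ is uniform on the unit sphere. The next lemma shows that the change of the gradient over a short step can be estimated with a proportionally small bias.

**Lemma 1.** *For every $\theta$ and every unit vector $u$,*
$$
\|\Phi(\theta)-\nabla f(\theta)\|\le\Lambda L_p\bar\Delta^p, \tag{4}
$$
$$
\Big\|\sum_{i=0}^p\beta_i\Phi\Big(\theta+\frac ip\bar\Delta u\Big)-\big[\nabla f(\theta+\Delta u)-\nabla f(\theta)\big]\Big\|\le\frac{3\Lambda^2L_p\bar\Delta^p}{n}. \tag{5}
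$$

**Proof.** Let $\mathsf T$ be the Taylor polynomial of $\nabla f$ at $\theta$ of degree $p-1$. Then $\|\nabla f(\theta+h)-\mathsf T(h)\|\le L_p\|h\|^p$.

Let $\upsilon$ be uniform in the unit ball. As in [23], the divergence theorem gives
$$
\frac d{\bar\Delta}\mathbb E\big[f(\theta+s\bar\Delta\zeta)\zeta\big]=s\,\mathbb E\nabla f(\theta+s\bar\Delta\upsilon),\qquad s\ge0 .
$$
Hence $\Phi(\theta)=\sum_j\alpha_j\frac jp\,\mathbb E\nabla f(\theta+\frac jp\bar\Delta\upsilon)$. The polynomial $s\mapsto s\,\mathsf T(s\bar\Delta\upsilon)$ has degree at most $p$, and its derivative at zero is $\nabla f(\theta)$. Applying (3) and the remainder bound proves (4).

In (5), replacing $\Phi$ by $\nabla f$ costs at most $\Lambda^2L_p\bar\Delta^p/n$. Replacing $\nabla f$ by $\mathsf T$ throughout then costs at most $\Lambda L_p\bar\Delta^p/n+L_p\Delta^p$. What remains is zero by (3). Since $\Delta^p\le\bar\Delta^p/n$, the bound follows. ∎

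### 3.2 Statement of DFO Algorithm

All directions below are uniform on the unit sphere. Each is drawn immediately before it is first used.

> **Algorithm 1: Noise-aware method with a recursively updated model**
>
> **Input:** sampling radius $\bar\Delta$, cycle length $n$, number of cycles $T$. Set $\Delta=\bar\Delta/n$.
>
> **For** $k=0,1,\dots,nT-1$:
>
> 1. *Restart.* If $n$ divides $k$, set $g_k$ to the average of $n$ probes at $\theta_k$, each with its own direction.
> 2. *Step.* Set $u_k=-g_k/\|g_k\|$, or any unit vector if $g_k=0$. Set $\theta_{k+1}=\theta_k+\Delta u_k$.
> 3. *Update.* Draw one direction $\zeta_k$ and set
> $$g_{k+1}=g_k+\sum_{i=0}^p\beta_i\,\pi\Big(\theta_k+\frac ip\bar\Delta u_k,\ \zeta_k\Big).$$
>
> **Return** a point $\hat\theta$ chosen uniformly from $\theta_0,\dots,\theta_{nT-1}$.

Step 2 minimizes the linear model $s\mapsto g_k^\top s$ over the trust region. The algorithm makes $(p+1)(p+2)nT$ evaluations. For Theorem 1 we use
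$$
\bar\Delta=\Big(\frac A{L_p}\Big)^{1/(p+1)},\qquad T=\Big\lceil\frac Da\Big\rceil,\qquad n=\Big\lfloor\frac N{(p+1)(p+2)T}\Big\rfloor . \tag{6}
$$
This sampling radius plays the role of the safeguard $\sqrt{r\epsilon_f/L_1}$ in [1].

## 4 Theoretical Results

### 4.1 The Upper Bound

For a cycle $\mathcal C$, put
$$
\sigma_{\mathcal C}^2=\frac1n\sum_{t\in\mathcal C}\mathbb E\xi_t^2,\qquad \epsilon_{\mathcal C}^2=\frac1n\sum_{t\in\mathcal C}\mathbb Eb_t^2,
$$
where the sums run over the evaluations made in that cycle.

**Lemma 2.** *Suppose $n\ge16d$. The vector $g_k$ used in Step 2 of an iteration in cycle $\mathcal C$ satisfies*
$$
\mathbb E\|g_k-\nabla f(\theta_k)\|\le\frac14\mathbb E\|\nabla f(\theta_k)\|+4\Lambda^2\Big[L_p\bar\Delta^p+\frac{d(\sigma_{\mathcal C}+L_1\bar\Delta^2)}{\bar\Delta\sqrt n}+\frac{\sqrt d\,\epsilon_{\mathcal C}}{\bar\Delta}\Big].
$$

**Proof.** The iterates stay in a fixed ball, so all expectations below are finite. Let $k_0$ be the first iteration of the cycle. The vector $g_k$ is a sum of $n$ restart terms and fewer than $n$ update terms. Each term has the form
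$$
\frac d{\bar\Delta}\Big(\sum_tc_t\tilde f(\theta^{(t)})\Big)\zeta,\qquad \sum_t|c_t|\le\frac{\Lambda^2}n,
$$
with deterministic weights $c_t$ and its own direction $\zeta$. Conditional means of a term refer to the history just before its direction is drawn. We treat the three summands of $\tilde f=f+\xi+b$ separately.

*The objective.* By Lemma 1 and telescoping, the conditional means add up to $\nabla f(\theta_k)$ with error at most $4\Lambda^2L_p\bar\Delta^p$. It remains to bound the centered parts.

The weights of an update term annihilate affine functions. Hence $\sum_tc_tf(\theta^{(t)})$ equals a remainder $\varrho$ for an update term, and equals $\frac{\bar\Delta}n\nabla f(\theta_{k_0})^\top\zeta+\varrho$ for a restart term. In both cases, Assumption 1 gives $|\varrho|\le2\Lambda^2L_1\bar\Delta^2/n$.

The centered remainder contributions are martingale differences. Their sum has $L^2$ norm at most
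$$
\frac d{\bar\Delta}\sqrt{2n}\,\frac{2\Lambda^2L_1\bar\Delta^2}n\le\frac{3\Lambda^2dL_1\bar\Delta}{\sqrt n}.
$$
Since $\mathbb E\zeta\zeta^\top=I/d$, the sum of the centered linear contributions has expected norm at most
$$
\sqrt{d/n}\;\mathbb E\|\nabla f(\theta_{k_0})\|\le\frac14\mathbb E\|\nabla f(\theta_k)\|+\sqrt{d/n}\,L_1\bar\Delta .
$$
Here we used $\|\theta_k-\theta_{k_0}\|\le\bar\Delta$.

*Shot noise.* The vectors $c_t\xi_t\zeta$ are martingale differences in $t$. Their total contribution has $L^2$ norm at most $\Lambda^2d\sigma_{\mathcal C}/(\bar\Delta\sqrt n)$.

*Hardware noise.* For each term, write $B=\sum_tc_tb_t$. By Cauchy–Schwarz, the sum of $\mathbb EB^2$ over the terms is at most $\Lambda^4\epsilon_{\mathcal C}^2/n$. The centered contributions therefore have total $L^2$ norm at most
$$
\frac{\Lambda^2d\,\epsilon_{\mathcal C}}{\bar\Delta\sqrt n}\le\frac{\Lambda^2\sqrt d\,\epsilon_{\mathcal C}}{4\bar\Delta}.
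$$
Let $\mathcal H$ be the history before $\zeta$ is drawn. However $B$ depends on $\zeta$, we have
$$
\|\mathbb E[B\zeta\mid\mathcal H]\|=\sup_{\|e\|=1}\mathbb E[B\,e^\top\zeta\mid\mathcal H]\le\big(\mathbb E[B^2\mid\mathcal H]/d\big)^{1/2}.
$$
There are at most $2n$ terms. By Cauchy–Schwarz again, their conditional means contribute at most $\sqrt2\Lambda^2\sqrt d\,\epsilon_{\mathcal C}/\bar\Delta$ in expectation.

Adding these bounds proves the lemma. ∎

**Theorem 2.** *Suppose $f\in\mathcal F$, the noise is admissible, $n\ge16d$, and $N/2\le(p+1)(p+2)nT\le N$. For every $\bar\Delta>0$, Algorithm 1 satisfies*
$$
\mathbb E\|\nabla f(\hat\theta)\|\le C\Big[L_p\bar\Delta^p+\frac1{\bar\Delta}\Big(\frac DT+\frac{d(\sigma+L_1\bar\Delta^2)}{\sqrt n}+\sqrt d\,\epsilon_f\Big)\Big].
$$

**Proof.** Since $g_k^\top u_k=-\|g_k\|$, Assumption 1 gives
$$
f(\theta_{k+1})\le f(\theta_k)-\Delta\|\nabla f(\theta_k)\|+2\Delta\|g_k-\nabla f(\theta_k)\|+\tfrac12L_1\Delta^2 .
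$$
Sum over $k$, take expectations, and divide by $nT\Delta=T\bar\Delta$. This yields
$$
\mathbb E\|\nabla f(\hat\theta)\|\le\frac D{T\bar\Delta}+\frac2{nT}\sum_k\mathbb E\|g_k-\nabla f(\theta_k)\|+\frac{L_1\bar\Delta}{2n}.
$$
Insert Lemma 2 and move the term $\frac12\mathbb E\|\nabla f(\hat\theta)\|$ to the left. By Cauchy–Schwarz, the average of $\sigma_{\mathcal C}$ over the cycles is at most $\sigma\sqrt{N/(nT)}\le C\sigma$. Likewise, the average of $\epsilon_{\mathcal C}$ is at most $C\epsilon_f$. Finally, $L_1\bar\Delta/n\le dL_1\bar\Delta/\sqrt n$. ∎

**Proof of Theorem 1(i).** Since $a\le D$, we have $T\le2D/a$, and so $N/T\ge d^2\sigma^2/(2a^2)$. If the constant in (1) is small enough, the parameters (6) satisfy the hypotheses of Theorem 2, and $d\sigma/\sqrt n\le Ca$. The second condition in (1) gives
$$
\frac{dL_1\bar\Delta^2}{\sqrt n}\le Ca\,\frac{L_1\bar\Delta^2}{\sigma}\le Ca\Big(\frac Aa\Big)^{2/(p+1)}\le CA .
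$$
Theorem 2 now bounds the expected gradient norm by $C(L_p\bar\Delta^p+A/\bar\Delta)=2C\epsilon_*$. ∎

### 4.2 A Family of Hard Objectives

We recursively define an objective $F_k$ and a smooth function $G_k$ with values in $[0,1]$. The equation $G_k=1$ signals that the problem at level $k$ has been solved.

A problem at level $k$ contains two problems of level $k-1$ in the same variables. Solving the first reveals a hidden vector, which we call a *key*. Moving an extra block of coordinates to this key replaces the first problem with the second. Solving the second reveals another key, which determines $G_k$.

Write $q=p+1$. Fix a smooth nonincreasing function $\varphi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. In any dimension, define
$$
\rho(z)=\sqrt{1+\|z\|^2},\qquad\omega(z)=\varphi(\|z\|),\qquad\chi(z)=\varphi(2\|z\|).
$$
For $1\le j\le q$, the $j$th derivatives of these functions along a vector $h$ are bounded by $C\|h\|^j$. The bound is independent of the dimension, because it suffices to work in the plane spanned by $z$ and $h$. Put
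$$
R_k=2^{k/q},\qquad M_k=2^{k/4}.
$$
The block dimensions $m_0,m_1,\dots$ will be chosen later.

**Level 0.** For a key $v\in\{\pm m_0^{-1/2}\}^{m_0}$, which we call a *leaf*, set
$$
F_0(y)=\rho(y-v),\qquad G_0(y)=\chi(y-v).
$$

**Level $k\ge1$.** For $u\in\mathbb R^{m_k}$ with $\|u\|\le M_k$, and for $\gamma\in[0,1]$, define
$$
\Psi_u(\gamma,z)=\rho(z-u)+(1-\gamma)\big(1-\omega(z-u)\big)\big[M_k+\rho(z)-\rho(z-u)\big].
$$
The bracket lies in $[0,2M_k]$, since $\rho$ is $1$-Lipschitz. Therefore:

- **(P1)** $\Psi_u$ is nonincreasing in $\gamma$.
- **(P2)** $\Psi_u=\rho(z-u)$ if $\gamma=1$ or $\|z-u\|\le1/4$.
- **(P3)** $\Psi_u=M_k+\rho(z)$ if $\gamma=0$ and $\|z-u\|\ge1/2$.
- **(P4)** $-2M_k\le\Psi_u-M_k-\rho(z)\le0$.

Take two level-$(k-1)$ pairs $(F^{\rm I},G^{\rm I})$ and $(F^{\rm II},G^{\rm II})$, each with its own keys, in the same variable $x$. Take two new keys $u,u'\in\mathbb R^{m_k}$ of norm at most $M_k$, and two new blocks of variables $z,w\in\mathbb R^{m_k}$. With $\chi_u=\chi(z/R_k-u)$, define
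$$
\begin{aligned}
F_k(x,z,w)={}&(1-\chi_u)F^{\rm I}(x)+\chi_u\big(F^{\rm II}(x)-B_{k-1}\big)\\
&+R_k\Psi_u\big(G^{\rm I}(x),z/R_k\big)+R_k\Psi_{u'}\big(\chi_uG^{\rm II}(x),w/R_k\big),\\
G_k(x,z,w)={}&\chi(w/R_k-u').
\end{aligned} \tag{7}
$$
Here $B_0=2$ and $B_k=2B_{k-1}+4R_kM_k$.

**Lemma 3.** *There is a constant $\kappa\ge1$, depending only on $p$, such that the following hold for all $K\ge0$ and all keys.*

*(a) $F_K(0)-\inf F_K\le24\cdot2^K$.*

*(b) At every point with $G_K<1$, some unit vector $e$ satisfies $\partial_eF_K\le-1/9$ and $\partial_eG_K\ge0$.*

*(c) The $p$th derivative of $F_K$ is $\kappa$-Lipschitz, and $\nabla F_K$ is $\kappa R_K^{p-1}$-Lipschitz.*

**Proof.** *(a)* Define functions that do not involve the keys by
$$
P_0=1+\rho(y),\qquad P_k=P_{k-1}(x)+R_k\big[2M_k+\rho(z/R_k)+\rho(w/R_k)\big],
$$
and put $H_k=F_k-P_k$. Then $-2\le H_0\le0$, and
$$
H_k=(1-\chi_u)H^{\rm I}+\chi_u(H^{\rm II}-B_{k-1})+E_k, \tag{8}
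$$
where $-4R_kM_k\le E_k\le0$ by (P4). By induction, $-B_k\le H_k\le0$. In particular,
$$
F^{\rm II}-B_{k-1}-F^{\rm I}\le0. \tag{9}
$$
Since $q\ge2$, we have $B_k/2^k\le2+4\sum_{j\ge1}2^{-j/4}<24$. The function $P_K$ is minimized at the origin, so (a) follows.

*(b)* If $\chi(z)<1$, then $\|z\|>1/8$. In the direction $-z/\|z\|$, the derivative of $\rho$ is then less than $-1/9$, and that of $\chi$ is nonnegative. This proves the claim at level $0$. At level $k$, consider a point with $G_k<1$. There are four cases.

**Case 1:** $\chi_u=0$ and $G^{\rm I}(x)<1$. Move $x$ in the direction supplied by the first pair. The term $F^{\rm I}$ has derivative at most $-1/9$. The $\Psi_u$ term has nonpositive derivative by (P1), and the $\Psi_{u'}$ term does not depend on $x$.

**Case 2:** $\chi_u<1$, and either $\chi_u>0$ or $G^{\rm I}(x)=1$. Move $z$ toward $R_ku$. By (P2), the $\Psi_u$ term equals $R_k\rho(z/R_k-u)$ locally in $z$, so its derivative is at most $-1/9$. The derivative of $\chi_u$ is nonnegative. The remaining terms thus have nonpositive total derivative, by (9) and (P1).

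**Case 3:** $\chi_u=1$ and $G^{\rm II}(x)<1$. Move $x$ in the direction supplied by the second pair. The term $F^{\rm II}$ has derivative at most $-1/9$. The $\Psi_u$ term does not depend on $x$ by (P2), and the $\Psi_{u'}$ term has nonpositive derivative by (P1).

**Case 4:** $\chi_u=1$ and $G^{\rm II}(x)=1$. Move $w$ toward $R_ku'$. The only term that depends on $w$ is $R_k\rho(w/R_k-u')$, whose derivative is at most $-1/9$.

The derivative of $G_k$ is zero in the first three cases and nonnegative in the fourth.

*(c)* Write a direction as $h=(h_0,\dots,h_K)$, where $h_k$ collects the coordinates introduced at level $k$. Put
$$
\mu=2^{-1/q^2},\qquad s_k=\sum_{l\le k}\mu^{k-l}\|h_l\|.
$$
Let $S_{k,j}$ be the supremum of $|\partial_h^jH_k|$ over all points and keys. Part (a) gives $S_{k,0}\le B_k\le24R_k^q$. We show by induction on $j=1,\dots,q$ that
$$
S_{k,j}\le C\sum_{l\le k}R_l^{q-j}s_l^j . \tag{10}
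$$

First observe that $s_l\le\mu^{-(k-l)}s_k$ for $l\le k$, and that $2^{-(q-j)/q}\mu^{-j}\le\mu$ for $j<q$. Summing a geometric series gives
$$
\sum_{l\le k}R_l^{q-j}s_l^j\le CR_k^{q-j}s_k^j\qquad(j<q). \tag{11}
$$

The function $E_k$ is $R_k$ times a sum of boundedly many products. Each product consists of one bracket from the definition of $\Psi$ and at most three cutoff functions. These involve only blocks of level $k$, at scale $R_k$, and of level $k-1$, at scale $R_{k-1}\ge R_k/2$. Since $R_kM_k\le R_k^q$,
$$
|\partial_h^jE_k|\le CR_kM_k(s_k/R_k)^j\le CR_k^{q-j}s_k^j .
$$

Now apply the Leibniz rule to (8). The terms with no derivative on $\chi_u$ form a convex combination, so together they are bounded by $S_{k-1,j}$. A term with $i\ge1$ derivatives on $\chi_u$ is bounded by
$$
C(s_k/R_k)^i\,R_k^{q-j+i}s_k^{j-i},
$$
by the induction hypothesis and (11), or by the bound on $B_{k-1}$ if $i=j$. Therefore
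$$
S_{k,j}\le S_{k-1,j}+CR_k^{q-j}s_k^j .
$$
Since $S_{0,j}\le Cs_0^j$, this proves (10).

The bound (10) also holds for $P_K$, because $|\partial_h^jP_K|\le C\sum_lR_l^{1-j}\|h_l\|^j$. Young's convolution inequality gives
$$
\Big(\sum_ls_l^q\Big)^{1/q}\le\Big(\sum_ls_l^2\Big)^{1/2}\le\frac{\|h\|}{1-\mu}.
$$
Hence $|\partial_h^qF_K|\le C\|h\|^q$. When $q>2$, (11) also gives $|\partial_h^2F_K|\le CR_K^{q-2}\|h\|^2$. Polarization turns these into operator norm bounds, with constants depending only on $p$. ∎

We now rescale. For $\eta>0$ with $24\cdot2^K\eta\le D$, put
$$
f(\theta)=\eta F_K(\theta/\lambda),\qquad\lambda=\sqrt\kappa\,(\eta/L_p)^{1/q}. \tag{12}
$$
The initial gap of $f$ is at most $D$. Its $p$th derivative has Lipschitz constant at most $\kappa^{1-q/2}L_p\le L_p$. Its gradient has Lipschitz constant at most $L_p^{2/q}(2^K\eta)^{(p-1)/q}$, which is at most $L_1$ by (2). Thus $f\in\mathcal F$, and
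$$
\|\nabla f(\theta)\|\ge\frac{L_p^{1/q}\eta^{p/q}}{9\sqrt\kappa}\qquad\text{whenever }G_K(\theta/\lambda)<1 . \tag{13}
$$

### 4.3 The Lower Bound for Shot Noise

Order the keys of (7) recursively: the keys of the first pair, then $u$, then the keys of the second pair, then $u'$. The function $F_K$ has $J=3\cdot2^K-2$ keys, of which $2^K$ are leaves.

A point is *near* a key of level $k$ if the corresponding block, divided by $R_k$, is at distance less than $1/2$ from that key. Note that $G_k>0$ only near the last key of its pair. Let $\Omega_i$ be the set of points near none of the keys $i,\dots,J$, and let $\Omega_{J+1}$ be the whole space.

**Lemma 4.** *For each $i\le J$ there is a function $F^{[i]}$, depending only on the first $i$ keys, that agrees with $F_K$ on $\Omega_i$. If key $i$ is a leaf $v$, then*
$$
F^{[i]}=U_i+V_i\,\rho(y-v),
$$
*where the functions $U_i$ and $V_i$ depend only on earlier keys and $0\le V_i\le1$.*

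**Proof.** The claim is immediate at level $0$. For the induction step, restrict (7) to $\Omega_i$.

If key $i$ belongs to the first pair, then $G^{\rm I}=\chi_u=0$. By (P3), neither $\Psi$ term involves a key. Thus $F_k$ is $F^{\rm I}$ plus a fixed function, and induction applies.

If key $i$ is $u$, then $\chi_u=0$, and (P3) applies to $\Psi_{u'}$. No later key appears.

If key $i$ belongs to the second pair, then $G^{\rm II}=0$, and (P3) again applies to $\Psi_{u'}$. Thus $F_k$ is $\chi_uF^{\rm II}$ plus a function determined by $u$ and the first pair. Induction applies to $F^{\rm II}$.

If key $i$ is $u'$, take $F^{[i]}=F_k$. ∎

Draw all keys independently. Leaves are uniform on their hypercube, and keys of level $k\ge1$ are uniform in the ball of radius $M_k$. The probability that a fixed point is near a given key is at most
$$
e^{-3m_0/8}\ \text{ for a leaf},\qquad 2^{-km_k/4}\ \text{ at level }k\ge1. \tag{14}
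$$
The second bound follows by comparing volumes. For the first, $\|y-v\|<1/2$ implies $v^\top y>\frac{\sqrt3}2\|y\|$, and Hoeffding's inequality applies.

**Lemma 5.** *Let $v$ be a random leaf, let $Q\ge1$, and suppose $m_0\ge\max\{64,8\ln Q\}$. Consider a method that adaptively chooses $y_t\in\mathbb R^{m_0}$ and $V_t\in[0,1]$, and observes $V_t\rho(y_t-v)$ plus independent $\mathcal N(0,\varsigma^2)$ noise. After $\nu\le m_0^2\varsigma^2/128$ observations, it lists at most $Q$ points. The probability that a listed point is near $v$ is at most $1/8$.*

**Proof.** Let $v^j$ be $v$ with coordinate $j$ negated. Then
$$
\rho(y-v)^2-\rho(y-v^j)^2=-4y_jv_j .
$$
Both squares are at least $1+(\|y\|-1)^2\ge\|y\|^2/2$. Hence, for every $y$,
$$
\sum_j\big(\rho(y-v)-\rho(y-v^j)\big)^2\le8/m_0 .
$$
Let $\mathcal T$ be the transcript and $\mathbb P_v$ its law given $v$. The mutual information satisfies
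$$
I(v;\mathcal T)\le\sum_jI(v_j;\mathcal T\mid v_{-j})\le\frac12\mathbb E\sum_j\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^j})\le\frac{2\nu}{m_0\varsigma^2}\le\frac{m_0}{64}.
$$
The first inequality uses independence of the coordinates. The second uses convexity of relative entropy, and the third uses its chain rule.

If $v$ were independent of $\mathcal T$, the success probability would be at most $Qe^{-3m_0/8}\le e^{-m_0/4}$. The data-processing form of Fano's inequality therefore bounds the actual success probability by
$$
\frac{m_0/64+\ln2}{m_0/4}\le\frac18 .\qquad∎
$$

**Theorem 3.** *Suppose $N\ge16$ and (2) holds. Let $b_t=0$, and let the $\xi_t$ be independent $\mathcal N(0,\sigma^2)$ variables. For every method there is $f\in\mathcal F$ such that, with probability at least $1/2$,*
$$
\|\nabla f\|\ge cL_p^{1/q}a^{p/q}
$$
*at the output and at all evaluated points.*

**Proof.** We may assume that exactly $N$ evaluations are made. Count the output as point number $Q=N+1$.

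*Parameters.* Set
$$
\eta=\frac a{60},\qquad\varsigma=\frac\sigma\eta,\qquad\nu=\Big\lfloor\frac{d^2\varsigma^2}{512}\Big\rfloor,\qquad\delta=(12Q)^{-3}.
$$
Let $K\ge0$ be the least integer with $2^K(\nu+1)\ge4Q$. Then $2^K\le8Q$ and $J\le24Q$. If $K=0$, we have $24\eta\le a\le D$. If $K\ge1$, minimality gives
$$
24\cdot2^K\eta\le\frac{384N\eta}{\nu+1}\le196608\,\frac{\eta^3D}{a^3}\le D.
$$
So the scaling (12) is available.

For $1\le k\le K$, take $m_k=\lceil4\log_2(1/\delta)/k\rceil$. Summing the harmonic series gives $\sum_{k=1}^Km_k=\mathcal O(\log N\log\log N)$. Put $m_0=d-2\sum_{k=1}^Km_k$. If the constant in (2) is large enough, then
$$
m_0\ge\max\{d/2,\ 64,\ 8\ln(12Q)\}.
$$
All probabilities in (14) are now at most $\delta$. After rescaling, the method observes $F_K$ with noise of standard deviation $\varsigma$.

*Keys are found in order.* Let $\tau_i$ be the index of the first point outside $\Omega_i$, with $\tau_i=\infty$ if there is none. Set $\tau_0=1$. These indices are nondecreasing. Let $\mathcal G$ be the event that, for every $i\ge1$ with $\tau_i<\infty$, point number $\tau_i$ lies in $\Omega_{i+1}$. On $\mathcal G$, that point is near key $i$ and near no later key.

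Fix $i$, and run the method on $F^{[i]}$ with the same random draws and noise. By Lemma 4, the two runs produce the same points through index $\tau_i$. The points of the second run are independent of all keys after $i$. A union bound over $i$, the points, and the later keys gives
$$
\mathbb P[\mathcal G^c]\le J^2Q\delta\le\tfrac13 .
$$

*Most leaves take many evaluations.* Call a leaf with index $i$ *fast* if $\tau_i<\infty$ and $\tau_i-\tau_{i-1}\le\nu$.

Consider a hybrid run, again with the same random draws and noise. It receives answers from $F^{[i-1]}$ until it first requests a point near key $i-1$. Starting with that request, it receives answers from $F^{[i]}$. For $i=1$, it uses $F^{[1]}$ from the start. On $\mathcal G$, the hybrid run switches at $\tau_{i-1}$ and produces the same points as the true run through $\tau_i$.

Condition on the earlier keys, the method's random draws, and the hybrid history before the switch. The leaf and the subsequent noise retain their original joint law. By Lemma 4, the next $\nu$ answers have the form in Lemma 5 once the known function $U_i$ is subtracted. Consequently,
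$$
\mathbb P[\mathcal G\text{ holds and leaf }i\text{ is fast}]\le\tfrac18 .
$$

*Conclusion.* If $\tau_J\le Q$, at most $Q/(\nu+1)\le2^K/4$ leaves fail to be fast. Markov's inequality therefore gives
$$
\mathbb P[\tau_J\le Q]\le\frac13+\frac{1/8}{3/4}=\frac12 .
$$
This bound averages over the keys, so it holds for some fixed choice of them. When $\tau_J=\infty$, we have $G_K=0$ at all $Q$ points, and (13) completes the proof. ∎

### 4.4 The Lower Bound for Hardware Noise

**Theorem 4.** *Suppose $N\ge16$, $\epsilon_f>0$, and (2) holds. For every method there are $f\in\mathcal F$ and admissible noise with $\xi_t=0$ such that, with probability at least $1/2$,*
$$
\|\nabla f\|\ge cL_p^{1/q}\big(\sqrt d\,\epsilon_f\big)^{p/q}
$$
*at the output and at all evaluated points. If $\sqrt d$ is replaced by $\sqrt{d/\ln N}$ in this bound, the noise can also be required to satisfy $|b_t|\le\epsilon_f$ always.*

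**Proof.** Use (12) with $K=0$, $m_0=d$, and $\eta=\sqrt d\,\epsilon_f/24$. This is allowed because $A\le D$. With $y=\theta/\lambda$, the objective is $f_v(\theta)=\eta\rho(y-v)$.

Let the oracle return $\eta\sqrt{2+\|y\|^2}$. The run is then independent of $v$. Since $\rho(y-v)^2=2+\|y\|^2-2v^\top y$, the error is zero at $y=0$ and otherwise satisfies
$$
|b|\le2\eta\,|v^\top y|/\|y\|. \tag{15}
$$

Let $X(v)=N^{-1}\sum_t\mathbb E[b_t^2\mid v]$. Let $Y(v)$ be the probability that the output or an evaluated point, after rescaling, is near $v$. For a random leaf, (15) and (14) give
$$
\mathbb EX\le\frac{4\eta^2}d=\frac{\epsilon_f^2}{144},\qquad\mathbb EY\le(N+1)e^{-3d/8}\le\frac18 .
$$
By Markov's inequality, some $v$ has both $X(v)\le\epsilon_f^2$ and $Y(v)\le1/2$. For this $v$ the noise is admissible, and (13) proves the first claim.

For the second claim, take $\eta=\sqrt{d/\ln N}\,\epsilon_f/24$. Return $\eta\sqrt{2+\|y\|^2}$ wherever this value is within $\epsilon_f$ of $f_v$, and return $f_v$ elsewhere. By (15) and Hoeffding's inequality, a fixed point falls in the latter case with probability at most $2N^{-72}$.

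Compare this run with the one that always receives $\eta\sqrt{2+\|y\|^2}$. The probability that they differ, or that the latter run comes near $v$, is at most $2N^{-71}+1/8<1/2$. Fixing a suitable $v$ and applying (13) finishes the proof. ∎

**Proof of Theorem 1(ii).** One of $a$ and $\sqrt d\,\epsilon_f$ is at least $A/2$. Apply Theorem 3 in the first case and Theorem 4 in the second. ∎

## 5 Discussion

Under conditions (1) and (2), shot noise and hardware noise affect the optimal accuracy only through the sum $(d^2\sigma^2D/N)^{1/3}+\sqrt d\,\epsilon_f$. The two terms balance at
$$
N=\sqrt d\,\sigma^2D/\epsilon_f^3 .
$$
Within this regime, further shots improve the worst-case accuracy by at most a constant factor. This budget is the same for every order of smoothness, although the accuracy it buys depends on $p$. The two design principles of [1], reuse of evaluations and a separate sampling radius, both appear in a method that attains the optimum.

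Several questions remain. Our lower bound does not cover fixed $d$ with $N\to\infty$, where trapping methods can outperform descent in related exact-oracle problems [24]. The upper bound applies to VQA objectives for every $p$, with constants $L_p$ that depend on the circuit. The hard objectives, however, are general smooth functions, so a method that exploits circuit structure may do better.

Finally, Algorithm 1 needs estimates of $D$, $L_p$, $\sigma$, and $\epsilon_f$, and we have not tested it numerically. A practical version would estimate these quantities during the run and adapt its radii. Proposition 1 shows that any acceptance test added for this purpose must account for the selection bias in stored values.
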